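# Generic linear convergence of ADMM for multi-block nonconvex models with a smooth last block

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence proofs for the direct multi-block extension of the alternating direction method of multipliers (ADMM) on nonconvex problems rely on the Kurdyka-Łojasiewicz inequality and on regularity of the middle blocks. We study the unmodified method without either hypothesis. The last block has the identity as its constraint matrix and an $L$-Lipschitz gradient, and the penalty parameter exceeds $2L$. The other blocks are arbitrary proper lower semicontinuous functions with arbitrary matrices, perturbed by a linear term $c\in\mathbb R^n$. We prove that every bounded ADMM sequence converges to a critical point for all $c$ outside a set of Hausdorff dimension at most $n-1$, and converges linearly for almost every $c$. If $c$ is uniformly distributed in a ball and the iterates stay in a given bounded set, then with probability at least $1-\eta$ only $O(\log(1/\varepsilon))$ iterations have residual above $\varepsilon$. The implied constant is polynomial in $1/\eta$, exponential in $n$, and independent of the nonsmooth functions. Examples show that the bounds on the two exceptional sets are sharp.

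**Keywords** Nonconvex optimization, multi-block ADMM, generic convergence, linear convergence, smoothed complexity

**MSC** 90C26, 65K10, 49J52, 49M27

## 1 Introduction

We study the family of nonconvex problems

$$
\min\ \sum_{i=1}^{m-1}\big(f_i(x_i)-\langle c_i,x_i\rangle\big)+f_m(x_m)\qquad\text{s.t.}\quad A_1x_1+\cdots+A_{m-1}x_{m-1}+x_m=b. \tag{1}
$$

Here $m\ge2$ and $b\in\mathbb R^s$. For $i<m$, the function $f_i:\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous and $A_i\in\mathbb R^{s\times n_i}$. The function $f_m:\mathbb R^s\to\mathbb R$ has a Lipschitz gradient. The vector $c=(c_1,\dots,c_{m-1})\in\mathbb R^n$, where $n=n_1+\dots+n_{m-1}$, is a parameter. We abbreviate

$$
x=(x_1,\dots,x_{m-1}),\quad y=x_m,\quad A=[A_1,\dots,A_{m-1}],\quad g_i=f_i-\langle c_i,\cdot\rangle,\quad h=f_m .
$$

The direct extension of ADMM is the scheme

$$
\begin{cases}
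x_i^{k}\in\arg\min\limits_{x_i}\ \mathscr L_\beta(x_1^{k},\dots,x_{i-1}^{k},x_i,x_{i+1}^{k-1},\dots,x_m^{k-1},\lambda^{k-1}),& i=1,\dots,m,\\
\lambda^{k}=\lambda^{k-1}-\beta(Ax^{k}+y^{k}-b),
\end{cases} \tag{2}
$$

with penalty parameter $\beta>0$ and augmented Lagrangian

$$
\mathscr L_\beta(x,y,\lambda)=\sum_{i<m}g_i(x_i)+h(y)-\langle\lambda,Ax+y-b\rangle+\frac\beta2\|Ax+y-b\|^2 .
$$

An *ADMM sequence* is any infinite sequence $w^k=(x^k,y^k,\lambda^k)$ satisfying (2), with any starting point and any choice among minimizers.

For $m\ge3$ the scheme can fail even on convex problems [3], and an identity matrix in the last block does not by itself prevent failure [25]. Two lines of positive results are relevant here.

(i) *Convergence under the Kurdyka-Łojasiewicz (KL) inequality.* Guo, Han, Wang and Wu [8, Theorem 1] proved that a bounded ADMM sequence has finite length and converges to a critical point. They assume that $\mathscr L_\beta$ is a KL function, that $f_2,\dots,f_m$ have $L$-Lipschitz gradients, that $A_i^{\rm T}A_i\succeq\mu I$ with $\mu>0$, and that $\beta>\max\{2L,L/\mu\}$. Their linear rate requires a KL exponent of at most $1/2$. Related results appear in [9,13].

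Wang, Yin and Zeng [24] treat a more general model with restricted prox-regular or piecewise linear middle blocks. They need Lipschitz sub-minimization paths, a sufficiently large penalty and, for convergence of the whole sequence, the KL inequality. Themelis and Patrinos [23] found the sharp penalty threshold for two blocks. Multi-block schemes with added proximal terms are analyzed in [10,26], with an $O(\varepsilon^{-2})$ complexity bound in [10]. Recent work on splitting methods without a smooth last block uses prox-regularity and subtransversality, with KL for whole-sequence convergence [14], or uses vanishing stepsizes [2].

(ii) *Generic behavior.* Linear perturbations generically remove degeneracy in smooth programs [22], in convex and lower-$C^2$ minimization [6], and in semi-algebraic problems [5]. Rockafellar [18] obtained generic linear convergence of the proximal point algorithm for maximal monotone mappings. Cortild and Cartis [4] study the smoothed complexity of gradient and Newton-type methods in the sense of Spielman and Teng [21].

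Our aim is to prove convergence of (2) without the KL inequality, without regularity of $f_1,\dots,f_{m-1}$, and without rank conditions. Let $L$ be the Lipschitz constant of $\nabla f_m$ alone, and let $\beta>2L$; if $f_m$ is convex, $\beta>L$ suffices. For bounded ADMM sequences we prove the following.

- For every $c$ whose critical set has zero length (for instance, is countable), the sequences $A_ix_i^k$, $y^k$ and $\lambda^k$ converge (Theorem 1 (i)).
- For all $c$ outside a set of Hausdorff dimension at most $n-1$, the whole sequence converges to a critical point (Theorem 1 (ii)).
- For almost every $c$, it converges linearly and so has finite length. The bounds are uniform over all choices of $f_1,\dots,f_{m-1}$, outside a set of parameters of explicitly small measure (Theorem 2).

Some parameters must be excluded, because [8, Theorem 1] is false if its KL hypothesis is simply deleted (Example 1). For a prescribed exceptional $c$, our results do not replace that theorem. On the other hand, they apply to families in which $\mathscr L_\beta$ fails to be a KL function for every $c$ (Example 4).

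The main difficulty is that (2) has no sufficient decrease property in this generality: the iterates can move while $\mathscr L_\beta$ stays constant. A generic error bound therefore cannot be inserted into the usual descent argument. We instead prove an inequality along almost closed pieces of the trajectory (Lemma 7), and combine it with loop erasure to bound the number of steps of each size.

Section 2 collects the tools. Section 3 proves convergence and Section 4 proves the rate. Section 5 concludes, and the examples are in the Appendix.

## 2 Preliminaries

Norms are Euclidean. We write $\mathbb B(z,r)$ for an open ball, $|E|$ for Lebesgue measure, $\omega_n$ for the volume of the unit ball of $\mathbb R^n$, and $\mathcal H^d$ for Hausdorff measure. A set has *zero length* if it is $\mathcal H^1$-null. Lipschitz maps send $\mathcal H^d$-null sets to $\mathcal H^d$-null sets. The limiting subdifferential [19] is denoted by $\partial$.

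**Definition 1** A proper lower semicontinuous function $f$ has the *KL property* at $\bar z\in\operatorname{dom}\partial f$ if there are $\eta>0$ and a continuous concave $\chi:[0,\eta)\to\mathbb R_+$, with $\chi(0)=0$ and a continuous positive derivative on $(0,\eta)$, such that
$$\chi'(f(z)-f(\bar z))\operatorname{dist}(0,\partial f(z))\ge1$$
for all $z$ near $\bar z$ with $f(\bar z)<f(z)<f(\bar z)+\eta$. It is a *KL function* if this holds at every point of $\operatorname{dom}\partial f$.

This definition is needed only for comparison. The proofs use the following four classical results.

**Lemma 1** ([16, Lemma 1.2.3, Theorem 2.1.5]) *Let $f$ have an $\ell$-Lipschitz gradient, $\ell>0$, and put $D_f(z',z)=f(z')-f(z)-\langle\nabla f(z),z'-z\rangle$. Then $|D_f(z',z)|\le\frac\ell2\|z'-z\|^2$. If $f$ is also convex and $q=\nabla f(z)-\nabla f(z')$, then*
$$D_f(z',z)\ge\frac{\|q\|^2}{2\ell},\qquad\langle q,z-z'\rangle\ge\frac{\|q\|^2}{\ell}.$$

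**Lemma 2** ([15], [19, Chapter 12]) *If $\varphi$ is proper, lower semicontinuous and convex on $\mathbb R^n$, then $J=(I+\partial\varphi)^{-1}$ is single-valued on all of $\mathbb R^n$, and $J$ and $I-J$ are nonexpansive.*

**Lemma 3** (Rademacher and Eilenberg; [7, 3.1.6, 2.10.25]) *A Lipschitz map $\Theta:\mathbb R^n\to\mathbb R^n$ is differentiable almost everywhere. For each ball $\Omega$, the following upper integral is finite:*
$$\int^*\mathcal H^1\big(\Omega\cap\Theta^{-1}(c)\big)\,d\mathcal H^{n-1}(c).$$

**Lemma 4** (Hardy-Littlewood; [20, Theorem 7.4]) *For a finite Borel measure $\mu$ on $\mathbb R^n$, put $M\mu(c)=\sup_{r>0}\mu(\mathbb B(c,r))/|\mathbb B(c,r)|$. For $\tau>0$, the set $\{M\mu>\tau\}$ is open and has measure at most $3^n\mu(\mathbb R^n)/\tau$.*

## 3 Convergence

The following assumption is in force throughout Sections 3 and 4.

**Assumption 1**

(i) The functions $f_1,\dots,f_{m-1}$ are proper and lower semicontinuous.

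(ii) The gradient of $h$ is $L$-Lipschitz with $L>0$, and $h+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\in[0,L]$.

(iii) $\beta>\max\{L,2\rho\}$.

The choice $\rho=L$ is always admissible. The letters $C,C_0,C_1,C_2$ denote positive constants depending only on $m,\beta,L,\rho$ and $\|A\|$. The value of $C$ may change from line to line.

**Definition 2** Let $w=(x,y,\lambda)$ satisfy $Ax+y=b$ and $\lambda=\nabla h(y)$. It is a *critical point* if $A_i^{\rm T}\lambda\in\partial g_i(x_i)$ for all $i<m$. It is *blockwise minimal* if, for all $i<m$ and all $z$,

$$
g_i(z)\ge g_i(x_i)+\langle\lambda,A_i(z-x_i)\rangle-\frac\beta2\|A_i(z-x_i)\|^2. \tag{3}
$$

We denote by $X_c$ the set of $x$-components of blockwise minimal points.

Inequality (3) says that $x_i$ globally minimizes $\mathscr L_\beta$ in its own block. Blockwise minimal points are therefore critical.

We first record the optimality conditions of (2). Put $u_i^k=A_ix_i^k$ for $i<m$ and $u_m^k=y^k$, and define

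$$
\Delta_i^k=u_i^k-u_i^{k-1},\qquad e_k=\Big(\sum_{i=1}^m\|\Delta_i^k\|^2\Big)^{1/2},\qquad d^k=Ax^k+y^k-b,\qquad \mathscr L_k=\mathscr L_\beta(w^k).
$$

The $y$-update and the multiplier update give

$$
\lambda^k=\nabla h(y^k)\quad(k\ge1),\qquad \|d^k\|=\frac{\|\lambda^k-\lambda^{k-1}\|}\beta\le\|\Delta_m^k\|\le e_k\quad(k\ge2). \tag{4}
$$

For $i<m$ set

$$
\xi_i^k=\lambda^{k-1}-\beta\Big(d^{k-1}+\sum_{i'\le i}\Delta_{i'}^k\Big)=\lambda^k+\beta\sum_{i'>i}\Delta_{i'}^k .
$$

Then $\|\xi_i^k-\lambda^k\|\le\beta\sqrt m\,e_k$. Expanding the square in the $i$th subproblem around $x_i^k$ gives, for $k\ge1$ and all $z$,

$$
g_i(z)\ge g_i(x_i^k)+\langle\xi_i^k,A_i(z-x_i^k)\rangle-\frac\beta2\|A_i(z-x_i^k)\|^2. \tag{5}
$$

Thus $g_i(x_i^k)$ is finite and $A_i^{\rm T}\xi_i^k\in\partial g_i(x_i^k)$. Together with (4), this shows that $e_k$ bounds the stationarity residual:

$$
\operatorname{dist}(0,\partial\mathscr L_\beta(w^k))\le Ce_k\qquad(k\ge2). \tag{6}
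$$

Taking $z=x_i^{k-1}$ in (5), and using the first expression for $\xi_i^k$ and Young's inequality, we obtain for $k\ge2$

$$
g_i(x_i^k)-g_i(x_i^{k-1})-\langle\lambda^{k-1},\Delta_i^k\rangle\le-\frac\beta4\|\Delta_i^k\|^2+\beta\Big\|d^{k-1}+\sum_{i'<i}\Delta_{i'}^k\Big\|^2. \tag{7}
$$

The next lemma adapts the two-block descent estimate of [23].

**Lemma 5** *For $k\ge2$, we have $\mathscr L_{k-1}-\mathscr L_k\ge\delta\|\Delta_m^k\|^2$, where*
$$\delta=\frac{1}{2\beta}\min\{(\beta-2\rho)(\beta+\rho),\ (\beta-L)(\beta+2L)\}>0.$$

*Proof* Write $\Delta=\Delta_m^k$ and $q=\lambda^k-\lambda^{k-1}+\rho\Delta$. The first $m-1$ updates do not increase $\mathscr L_\beta$. Computing the effect of the last two updates gives

$$
\mathscr L_{k-1}-\mathscr L_k\ge D_h(y^{k-1},y^k)+\frac\beta2\|\Delta\|^2-\frac1\beta\|q-\rho\Delta\|^2 .
$$

Lemma 1, applied to $h+\frac\rho2\|\cdot\|^2$ with $\ell=L+\rho$, bounds the right side below by

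$$
\Big(\frac12-\frac{L-\rho}\beta\Big)\frac{\|q\|^2}{L+\rho}+\Big(\frac{\beta-\rho}2-\frac{\rho^2}\beta\Big)\|\Delta\|^2 .
$$

This is affine in $\|q\|^2\in[0,(L+\rho)^2\|\Delta\|^2]$. Its values at the endpoints give the two terms in $\delta$. □

**Remark 1** In Lemma 5 one cannot replace $\|\Delta_m^k\|$ by $e_k$, even with a smaller constant. Take $m=3$, $A_1=A_2=1$, $b=0$, $c=0$ and $h=0$. Let $f_1(0)=f_2(0)=0$, $f_1(1)=-\beta/2$ and $f_2(-1)=\beta/2$, with value $+\infty$ elsewhere. Then (2) may stay at the origin or move to $(1,-1,0,0)$, and $\mathscr L_\beta$ vanishes at both points.

To control the other blocks, we consider pieces of the trajectory that almost close up.

**Definition 3** Let $r>0$ and $2\le j\le l$. The pair $(j,l)$ is an *$r$-loop* if
$$e_j\le r,\qquad e_l\le r,\qquad\|x^j-x^l\|\le r.$$
An *$r$-chain* from $j$ to $l$ is a list of *vertices* $j=k_0<\dots<k_T=l$. Each of its $T$ links $(k_{\nu-1},k_\nu)$ is designated either a *step*, in which case $k_\nu=k_{\nu-1}+1$, or a *shortcut*, in which case it is an $r$-loop.

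**Lemma 6** *If $(j,l)$ is an $r$-loop, then $\|u_i^l-u_i^j\|\le Cr$ for $i\le m$, and*

$$
\big|g_i(x_i^l)-g_i(x_i^j)-\langle\lambda^j,u_i^l-u_i^j\rangle\big|\le Cr^2\quad(i<m), \tag{8}
$$
$$
0\le\mathscr L_j-\mathscr L_l\le C_0r^2. \tag{9}
$$

*Proof* The first claim follows from $y^l-y^j=d^l-d^j-A(x^l-x^j)$ and (4). Consequently $\lambda^l$, $\xi_i^j$ and $\xi_i^l$ are within $Cr$ of $\lambda^j$. Applying (5) with $(k,z)=(j,x_i^l)$ and with $(k,z)=(l,x_i^j)$ proves (8).

By Lemma 1, the analogue of (8) holds for $h$. Since $\sum_{i\le m}(u_i^l-u_i^j)=d^l-d^j$, summing gives
$$\big|\mathscr L_l-\mathscr L_j-\langle\lambda^j-\lambda^l,d^l\rangle\big|\le Cr^2 .$$
The inner product is at most $Cr^2$ in absolute value. With Lemma 5, this proves (9). □

The following inequality replaces sufficient decrease.

**Lemma 7** *Let $(j,l)$ be an $r$-loop. Every $r$-chain from $j$ to $l$ with $T$ links, of which $Q$ are shortcuts, satisfies*

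$$
\sum_{\nu:\ (k_{\nu-1},k_\nu)\text{ is a step}}e_{k_\nu}^2\le C_1\Big(r^2+T^2(\mathscr L_j-\mathscr L_l+Qr^2)\Big). \tag{10}
$$

*Proof* We may assume $T\ge1$. Put

$$
Y=r^2+T^2(\mathscr L_j-\mathscr L_l+Qr^2),\qquad v_i^\nu=u_i^{k_\nu}-u_i^{k_{\nu-1}},\qquad S_i=\sum_{\nu=1}^T\|v_i^\nu\|^2 .
$$

Lemma 5 on the steps and Lemma 6 on the shortcuts give $T^2S_m\le CY$. By (4) and Lemma 5,
$$\sum_{j\le k<l}\|d^k\|^2\le r^2+\delta^{-1}(\mathscr L_j-\mathscr L_l)\le CY.$$

Fix $i<m$. On a shortcut, Lemma 6 implies

$$
g_i(x_i^{k_\nu})-g_i(x_i^{k_{\nu-1}})-\langle\lambda^{k_{\nu-1}},v_i^\nu\rangle\le-\frac\beta4\|v_i^\nu\|^2+Cr^2 .
$$

On a step we use (7). Summing over all links yields

$$
g_i(x_i^l)-g_i(x_i^j)-\sum_\nu\langle\lambda^{k_{\nu-1}},v_i^\nu\rangle\le-\frac\beta4S_i+C\Big(Y+\sum_{i'<i}S_{i'}\Big). \tag{11}
$$

By (4) and the Cauchy-Schwarz inequality,
$$\|\lambda^{k_{\nu-1}}-\lambda^j\|\le L\sqrt{TS_m},\qquad\sum_\nu\|v_i^\nu\|\le\sqrt{TS_i}.$$
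Applying (8) to $(j,l)$, we see that the left side of (11) is at least
$$-Cr^2-LT\sqrt{S_mS_i}\ \ge\ -CY-\frac\beta8S_i .$$
Hence $S_i\le C(Y+\sum_{i'<i}S_{i'})$. Induction on $i$ gives $\sum_{i\le m}S_i\le CY$, which implies (10). □

Next we realize the iterates as approximate solutions of one Lipschitz equation. The use of Minty's parametrization for generic statements follows [5,6]. Put

$$
H=\operatorname{diag}(A_1^{\rm T}A_1,\dots,A_{m-1}^{\rm T}A_{m-1}),\qquad \psi(x)=\sum_{i<m}f_i(x_i)+\frac\beta2\langle Hx,x\rangle,
$$
$$
z^k=c+(A_i^{\rm T}\xi_i^k)_{i<m}+\beta Hx^k,\qquad t^k=x^k+z^k .
$$

Summing (5) over $i$ gives

$$
\psi(x)\ge\psi(x^k)+\langle z^k,x-x^k\rangle\qquad\text{for all }x. \tag{12}
$$

If $\psi$ has no affine minorant, then no ADMM sequence exists for any $c$ and our theorems hold vacuously. We therefore assume that its closed convex envelope $\varphi$ is proper. With $J=(I+\partial\varphi)^{-1}$, define

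$$
\Theta(t)=t-J(t)-\beta HJ(t)-A^{\rm T}\nabla h(b-AJ(t)).
$$

This map does not depend on $c$. Set $\gamma=1+(\beta+L)\|A\|^2+(m+1)\beta\|A\|$.

**Lemma 8** *The map $\Theta$ is $\gamma$-Lipschitz, and $X_c\subset J(\Theta^{-1}(c))$. For $k\ge2$,*

$$
z^k\in\partial\varphi(x^k),\qquad J(t^k)=x^k,\qquad\|\Theta(t^k)-c\|\le\gamma e_k. \tag{13}
$$

*If $\|w^k\|\le R$ for all $k\ge1$, then $e_k\le C_2R$ and $\|t^k-c\|\le C_2R$ for all $k\ge2$.*

*Proof* The Lipschitz bound follows from Lemma 2 and $\|H\|\le\|A\|^2$. The affine function in (12) minorizes $\varphi$ and equals $\psi\ge\varphi$ at $x^k$. Hence $z^k\in\partial\varphi(x^k)$, that is, $J(t^k)=x^k$. Therefore

$$
\Theta(t^k)-c=\big(A_i^{\rm T}(\xi_i^k-\lambda^k)\big)_{i<m}+A^{\rm T}\big(\nabla h(y^k)-\nabla h(y^k-d^k)\big),
$$

and its norm is at most $(m\beta+L)\|A\|e_k\le\gamma e_k$.

For a blockwise minimal point, the same argument with (3) in place of (5) shows that $t=x+c+A^{\rm T}\lambda+\beta Hx$ satisfies $J(t)=x$ and $\Theta(t)=c$. The last assertion follows from the definitions. □

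We can now prove the convergence theorem.

**Theorem 1** *Let Assumption 1 hold.*

(i) *Let $c$ be such that $X_c$ has zero length; this holds, in particular, if the critical points are countable. Then, for every bounded ADMM sequence, $A_ix_i^k$ $(i<m)$, $y^k$ and $\lambda^k$ converge, and every cluster point is blockwise minimal. If each $A_i$ has full column rank, then $w^k$ converges.*

(ii) *There is a set $E_0\subset\mathbb R^n$ of $\sigma$-finite $\mathcal H^{n-1}$-measure such that, for $c\notin E_0$, every bounded ADMM sequence converges to a blockwise minimal critical point. No rank condition is needed.*

*Proof* (i) We proceed in four steps.

*Step 1: small steps recur.* The sequence $\mathscr L_k$ is nonincreasing for $k\ge1$, and it is bounded below by lower semicontinuity. It therefore converges. By Lemma 5 and (4), the quantities $\Delta_m^k$, $d^k$ and $\lambda^k-\lambda^{k-1}$ tend to zero.

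By boundedness, there is $r_0$ such that every pair $2\le j\le l$ is an $r_0$-loop. Lemma 7, without shortcuts, gives for each fixed $T$
$$\limsup_{j\to\infty}\sum_{k=j+1}^{j+T}e_k^2\le C_1r_0^2 .$$
Thus, for each $\varepsilon>0$, there is $T$ such that every sufficiently late run of $T$ consecutive indices contains one with $e_k\le\varepsilon$.

*Step 2: limits along small steps.* The values $g_i(x_i^k)$ are bounded below by lower semicontinuity, and above by (5) with a fixed $z\in\operatorname{dom}g_i$. Suppose that $w^k\to\bar w$ and $e_k\to0$ along a subsequence. Then $\xi_i^k\to\bar\lambda$ along it. Inequality (5) with $z=\bar x_i$, together with lower semicontinuity, gives $g_i(x_i^k)\to g_i(\bar x_i)$. Passing to the limit in (4) and (5) shows that $\bar w$ is blockwise minimal.

*Step 3: a convergence criterion.* Let $q_k$ be a bounded real sequence with $\limsup(q_k-q_{k-1})\le0$. Let $V$ be the closed set of its limits along subsequences on which $e_k\to0$. We claim that $q_k$ converges if $|V|=0$.

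Otherwise, there is an interval $[a,a']$ with $a<a'$ that misses $V$ and lies strictly between $\liminf q_k$ and $\limsup q_k$. By compactness, there is $\varepsilon>0$ such that $e_k>\varepsilon$ for all large $k$ with $q_k\in[a,a']$. The sequence crosses $[a,a']$ upward infinitely often, and its upward increments tend to zero. It therefore has arbitrarily long and arbitrarily late runs inside $[a,a']$. This contradicts Step 1.

*Step 4: induction over the blocks.* Fix $i<m$ and suppose that $\Delta_{i'}^k\to0$ for all $i'<i$. Put $q_k=g_i(x_i^k)-\langle\lambda^k,u_i^k\rangle$. By (7) and Step 1,

$$
q_k-q_{k-1}\le-\frac\beta4\|\Delta_i^k\|^2+o(1). \tag{14}
$$

By Step 2, the corresponding set $V$ lies in the image of a bounded subset of $X_c$ under
$$x\mapsto g_i(x_i)-\langle\nabla h(b-Ax),A_ix_i\rangle .$$
Applying (3) at two points of $X_c$ shows that this map is Lipschitz on bounded subsets of $X_c$. Hence $|V|=0$. By Step 3, $q_k$ converges, and (14) gives $\Delta_i^k\to0$.

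It follows that $e_k\to0$. By Step 2, every cluster point is blockwise minimal. Finally, apply Step 3 to each coordinate of each $u_i^k$, $i\le m$. The set $V$ is then contained in an affine image of $X_c$, so $u_i^k$ converges. So does $\lambda^k=\nabla h(y^k)$.

(ii) Let $E_0=\{c:\mathcal H^1(\Theta^{-1}(c))>0\}$. This is the union, over integers $j\ge1$, of the sets
$$\{c:\mathcal H^1(\mathbb B(0,j)\cap\Theta^{-1}(c))>1/j\},$$
each of which has finite $\mathcal H^{n-1}$-measure by Lemma 3.

Let $c\notin E_0$. By Lemma 8, $X_c$ has zero length, so part (i) applies. In particular $e_k\to0$, and $z^k$ converges to some $z^*$.

Let $x'$ and $x''$ be cluster points of $x^k$. Then $A_ix_i'=A_ix_i''$ for all $i<m$. Moreover, (13) gives $z^*\in\partial\varphi(x')\cap\partial\varphi(x'')$ and $\Theta(x'+z^*)=c$. The set $(\partial\varphi)^{-1}(z^*)$ is convex, so every $x\in[x',x'']$ satisfies $J(x+z^*)=x$. Since $Hx$ and $Ax$ are constant on this segment,
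$$\Theta(x+z^*)=z^*-\beta Hx-A^{\rm T}\nabla h(b-Ax)=c .$$
As $\Theta^{-1}(c)$ has zero length, $x'=x''$. □

Part (i) is related to Ostrowski's convergence criterion [17], which presupposes that the steps tend to zero. Step 3 adapts an argument familiar from subgradient methods with nowhere dense critical values; compare [2, Theorem 2.1].

Boundedness follows from the usual coercivity condition, as in [23,24].

**Lemma 9** *If $F_c(x)=\sum_{i<m}g_i(x_i)+h(b-Ax)$ has bounded sublevel sets, then every ADMM sequence is bounded.*

*Proof* Lemma 1 and (4) give $h(b-Ax^k)\le h(y^k)-\langle\lambda^k,d^k\rangle+\frac L2\|d^k\|^2$ for $k\ge1$. Hence
$$F_c(x^k)+\frac{\beta-L}2\|d^k\|^2\le\mathscr L_k\le\mathscr L_1 .$$
The function $F_c$ is bounded below, being lower semicontinuous with bounded sublevel sets. So $x^k$ and $d^k$ are bounded, and therefore so are $y^k$ and $\lambda^k$. □

## 4 Convergence rate

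This section proves finite length and a linear rate for almost every $c$. The result is quantitative, and its constants do not depend on $f_1,\dots,f_{m-1}$.

**Theorem 2** *Let Assumption 1 hold. For almost every $c\in\mathbb R^n$, every bounded ADMM sequence converges R-linearly to a blockwise minimal critical point. In particular, $\sum_k\|w^{k+1}-w^k\|<\infty$.*

*More precisely, there is $C=C(m,\beta,L,\rho,\|A\|)$ with the following property. For all $\sigma,R>0$ and every integer $N\ge1$, there is a set $E(\sigma,R,N)\subset\mathbb R^n$ with*

$$
|E(\sigma,R,N)|\le\frac{\omega_n\,C^n(\sigma+R)^n}{N} \tag{15}
$$

*such that, if $\|c\|\le\sigma$ and $c\notin E(\sigma,R,N)$, every ADMM sequence with $\sup_{k\ge1}\|w^k\|\le R$ has these two properties.*

(i) *We have $\sum_{k\ge2}e_k\le CN^7R$ and, for every $\varepsilon>0$,*
$$\#\{k\ge2:e_k>\varepsilon\}\le CN^7\log(2+R/\varepsilon).$$

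(ii) *The sequence converges to a blockwise minimal point $w^*$, and*
$$\limsup_{k\to\infty}\|w^k-w^*\|^{1/k}\le1-\frac1{CN^8}.$$

We first construct the exceptional set. Covering near-critical sets is in the spirit of Yomdin's quantitative Sard theory [27]; here the maximal inequality handles all scales at once. Put $R_1=\sigma+2C_2R$ and
$$Z_r(c)=\{t:\ \|t\|\le R_1,\ \|\Theta(t)-c\|\le\gamma r\}.$$

**Lemma 10** *There is a set $E(\sigma,R,N)\supset E_0$ satisfying (15) such that every $c$ outside it has the following properties.*

(i) *For every $r>0$, the set $Z_r(c)$ is covered by at most $N$ sets of diameter at most $r$.*

(ii) *If $\Theta(t^*)=c$ and $\|t^*\|<R_1$, then $\gamma\|t-t^*\|\le2N\|\Theta(t)-c\|$ for all $t$ near $t^*$.*

*Proof* Define $\mu(U)=|\mathbb B(0,2R_1)\cap\Theta^{-1}(U)|$. Let $E(\sigma,R,N)$ be the union of $\{M\mu>N(8\gamma)^{-n}\}$, the set $E_0$, and the image under $\Theta$ of its nondifferentiability set. The last two sets are Lebesgue null. By Lemma 4, the first has measure at most $\omega_n(48\gamma R_1)^n/N$. This proves (15).

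Fix $c\notin E(\sigma,R,N)$. We claim that no $Z_r(c)$ contains $N+1$ points at mutual distances greater than $r/2$. If it did, then $r/4<R_1$. The open balls of radius $r/4$ around these points would be disjoint, lie in $\mathbb B(0,2R_1)$, and be mapped by $\Theta$ into $\mathbb B(c,2\gamma r)$. This would give $M\mu(c)\ge(N+1)(8\gamma)^{-n}$, a contradiction.

For (i), take a maximal subset of $Z_r(c)$ with mutual distances greater than $r/2$. The closed balls of radius $r/2$ around its points cover $Z_r(c)$.

For (ii), note that $\Theta$ is differentiable at $t^*$. Suppose that $\|\Theta'(t^*)v\|<\gamma/N$ for a unit vector $v$. For small $r$, the points $t^*+jrv$, $j=0,\dots,N$, would all belong to $Z_r(c)$, contrary to the claim. Thus $\|\Theta'(t^*)v\|\ge\gamma/N$ for all unit $v$, and (ii) follows. □

For the next three lemmas, fix $c$ and a sequence as in the second paragraph of Theorem 2. By Lemma 8, $t^k\in Z_r(c)$ whenever $k\ge2$ and $e_k\le r$. Since $J$ is nonexpansive, Lemma 10 (i) gives the following property.

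> For each $r>0$, the set $\{k\ge2:e_k\le r\}$ splits into at most $N$ classes, called *$r$-classes*, such that any two indices in one class form an $r$-loop.

We fix one such partition for each $r$. All indices below are at least $2$.

**Lemma 11** *Let $r>0$ and let $B\ge1$ be an integer. A run of consecutive indices on which $r<e_k\le2^Br$ has at most $C(NB)^4$ elements.*

*Proof* It suffices to treat finite runs. Label $k$ by the number $\tau\in\{2r,4r,\dots,2^Br\}$ with $\tau/2<e_k\le\tau$, together with the $\tau$-class of $k$. There are at most $NB$ labels.

Put $K=\lceil8C_1\rceil$ and $W=KNB+1$. Cut the run into groups of $W$ consecutive indices, leaving fewer than $W$ over. In each group some label occurs at least $K+1$ times; assign the group to one such label. Let $j<l$ be its first and last occurrences in the group, and let $\tau$ be its scale. Lemma 7, without shortcuts, gives

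$$
2C_1\tau^2\le\frac{K\tau^2}4\le\sum_{k=j+1}^le_k^2\le C_1\big(\tau^2+W^2(\mathscr L_j-\mathscr L_l)\big).
$$

Thus $\mathscr L_j-\mathscr L_l\ge\tau^2/W^2$.

The intervals $[j,l]$ belonging to one label are disjoint. They lie between the first and last occurrences of that label in the run, which form a $\tau$-loop. By (9), at most $C_0W^2$ groups are assigned to each label. The run therefore has at most $W(C_0NBW^2+1)\le C(NB)^4$ elements. □

The next construction is a version of chronological loop erasure [12].

**Lemma 12** *For $j\le l$ and $r>0$, there is an $r$-chain from $j$ to $l$ with at most $N$ shortcuts and the following property. If $B\ge1$ is an integer and $e_k\le2^Br$ at all its vertices, then it has at most $CN^5B^4$ vertices.*

*Proof* Start at $k=j$ and repeat the following operation. If $e_k>r$, put $k'=k$. If $e_k\le r$, let $k'$ be the last index of $[k,l]$ in the $r$-class of $k$, and take the shortcut to $k'$ when $k'>k$. If $k'=l$, stop. Otherwise take a step to $k'+1$ and continue from there.

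A class that has been left is never met again. So there are at most $N$ shortcuts and at most $2N$ vertices with $e_k\le r$. The other vertices are incident only to steps, and they form at most $N+1$ runs of consecutive indices. Lemma 11 bounds each run. □

**Lemma 13** *There is $\Gamma$ with $1\le\Gamma\le CN^6$ such that the following hold for every $r>0$.*

(i) *If $(j,l)$ is an $r$-loop, then $e_k\le\Gamma r$ for all $k\in[j,l]$.*

(ii) *At most $CN^7$ indices satisfy $r<e_k\le2r$.*

*Proof* (i) Suppose that $k\in[j,l]$ and $e_k>r$. Concatenate the chains of Lemma 12 from $j$ to $k$ and from $k$ to $l$. Let $\vartheta r$ be the largest value of $e$ at a vertex, and put $B=\lceil\log_2\vartheta\rceil\ge1$. The chain has $Q\le2N$ shortcuts and $T\le CN^5B^4$ links.

A vertex attaining $\vartheta r>r$ is neither $j$ nor the end of a shortcut, so it is the end of a step. By (9) and (10),
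$$\vartheta^2\le C_1\big(1+T^2(C_0+2N)\big)\le CN^{11}B^8 .$$
Since $2^B<2\vartheta$ and $B^4\le C2^{B/12}$, we obtain $2^{11B/12}\le CN^{11/2}$. Hence $e_k/r\le2^B\le CN^6$.

(ii) Let $j\le l$ belong to one $2r$-class. By (i), $e_k\le2\Gamma r$ on $[j,l]$. Take the $(r/\Gamma)$-chain from $j$ to $l$ given by Lemma 12. By (i) again, an index skipped by a shortcut has $e_k\le r$. So every $k\in[j,l]$ with $e_k>r$ is a vertex.

Lemma 12 applies with $B=\lceil\log_2(2\Gamma^2)\rceil$, for which $B^4\le CN$. The chain thus has at most $CN^6$ vertices. Since $j$ and $l$ were arbitrary, each $2r$-class contains at most $CN^6$ indices with $e_k>r$. There are at most $N$ classes. □

*Proof of Theorem 2* We have $e_k\le C_2R$ by Lemma 8. Summing Lemma 13 (ii) over dyadic ranges proves (i).

Since $c\notin E_0$, Theorem 1 shows that $w^k$ converges to a blockwise minimal point $w^*$. Then $e_k\to0$ and $t^k\to t^*$, where
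$$\Theta(t^*)=c,\qquad J(t^*)=x^*,\qquad\|t^*\|\le\sigma+C_2R<R_1.$$
Lemma 10 (ii) and (13) give, for all large $k$,

$$
\|x^k-x^*\|\le\|t^k-t^*\|\le2Ne_k. \tag{16}
$$

Put $\bar e_k=\sup_{l\ge k}e_l$. If $k$ is large and $r>2Ne_k$, then (16) shows that $(k,l)$ is an $r$-loop for all sufficiently large $l$. Applying Lemma 13 (i) and letting $r\downarrow2Ne_k$, we get

$$
\bar e_k\le2N\Gamma e_k. \tag{17}
$$

Suppose that $k$ is large and $\bar e_{k+K}>\bar e_k/2$. By (17), every $l\in[k,k+K]$ satisfies
$$\frac{\bar e_k}{4N\Gamma}<e_l\le\bar e_k .$$
Lemma 13 (ii) then gives $K+1\le CN^7\lceil\log_2(4N\Gamma)\rceil$. Consequently there is an integer $K$ with $1\le K\le CN^8$ such that $\bar e_{k+K}\le\bar e_k/2$ for all large $k$. Hence
$$\limsup_{k\to\infty}e_k^{1/k}\le2^{-1/K}\le1-\frac1{2K}.$$
By (4), (16) and $y^k-y^*=d^k-A(x^k-x^*)$, we have $\|w^k-w^*\|\le CNe_k$ for large $k$. This proves (ii).

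Finally, by (15), the set
$$\bigcup_{\sigma,R\in\{1,2,\dots\}}\ \bigcap_{N\ge1}E(\sigma,R,N)$$
is null. For $c$ outside it, (ii) applies to every bounded ADMM sequence with suitable $\sigma$, $R$ and $N$. □

**Remark 2** Fix $\sigma,R>0$ and $\eta\in(0,1)$, and draw $c$ uniformly from $\mathbb B(0,\sigma)$. With probability at least $1-\eta$, conclusions (i) and (ii) hold for all ADMM sequences bounded by $R$, with
$$N=\big\lceil C^n(1+R/\sigma)^n/\eta\big\rceil .$$
By (6), only $O(\log(1/\varepsilon))$ iterates then have stationarity residual above $\varepsilon$. This concerns the perturbed problem with $\sigma$ fixed, and the constant is exponential in $n$.

**Remark 3** Suppose that $h=\frac\alpha2\|\cdot\|^2$ with $\alpha>0$, and that $A$ has full column rank. Replace $b$ by $b+b'$ and use the variables $y-b'$ and $\lambda-\alpha b'$. Up to a constant in $\mathscr L_\beta$, this is the same as replacing $c$ by $c+\alpha A^{\rm T}b'$, and the ADMM sequences correspond. Since $A^{\rm T}$ is surjective, bounded sequences converge linearly for $c=0$ and almost every right-hand side $b$. In this case the objective need not be perturbed.

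## 5 Conclusions

We analyzed the direct multi-block ADMM when the last block is smooth with identity constraint matrix, and the penalty exceeds a threshold determined by that block alone. For almost every linear perturbation, the finite-length conclusion of [8] holds for bounded sequences without the KL inequality, smooth middle blocks or rank conditions, and it improves to linear convergence. Convergence itself holds outside a set of parameters of dimension at most $n-1$.

We do not know the best powers of $N$ in Theorem 2. We also leave open whether the results extend to a smooth term coupling the blocks, or to an update order that changes between iterations.

## Appendix Examples

In all examples $m=2$ and $b=0$. In Examples 1 and 3 we take $A_1=I$, $h=0$, $\beta=1$, $\lambda^0=0$ and $y^0=-x^0$. Assumption 1 then holds with any $L<1/2$, and (2) reduces to $\lambda^k=0$, $y^k=-x^k$ and

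$$
x^{k+1}\in\arg\min_x\Big\{f_1(x)-\langle c,x\rangle+\frac12\|x-x^k\|^2\Big\}. \tag{18}
$$

**Example 1** (the KL hypothesis of [8] cannot simply be deleted) This example is in the spirit of the spiral in [1]. Let $\pi(\theta)=(1+1/\theta)(\cos\theta,\sin\theta)$ for $\theta\ge3$. Put $f_1(\pi(\theta))=\exp(-\theta)$, $f_1=0$ on the unit circle, and $f_1=+\infty$ elsewhere. This function is continuous on its compact domain. Take $c=0$ and $x^0=\pi(3)$.

From $\pi(\theta)$, a move to the circle costs at least $1/(2\theta^2)>\exp(-\theta)$ in (18). Hence $x^k=\pi(\theta_k)$ with $\theta_k$ nondecreasing, and

$$
(1/\theta_k-1/\theta_{k+1})^2\le\|x^{k+1}-x^k\|^2\le2\exp(-\theta_k). \tag{19}
$$

A finite limit $\bar\theta$ would minimize $\exp(-\theta)+\frac12\|\pi(\theta)-\pi(\bar\theta)\|^2$ on $[3,\infty)$. But this function has negative derivative at $\bar\theta$. So $\theta_k\to\infty$, and (19) gives $\theta_{k+1}-\theta_k\to0$. Every point of the circle is therefore a cluster point.

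**Example 2** (the dimension $n-1$ in Theorem 1 is attained) Let $A_1=0$ and $h=0$, and let $f_1$ be the indicator function of $\{0,a\}$ with $a\ne0$. For every $c$ in the hyperplane $a^\perp$, the iterates $x^k$ may alternate between $0$ and $a$.

**Example 3** (any null subset of $\mathbb R$ can be exceptional in Theorem 2) Let $E\subset\mathbb R$ be null. Choose open sets $U_j\supset E$ with $|U_j|\le2^{-j}$, and put
$$q(c)=c+\sum_{j\ge1}|U_j\cap(-\infty,c]| .$$
Then $q$ is an increasing homeomorphism of $\mathbb R$ with a $1$-Lipschitz inverse, and $q'=+\infty$ on $E$. Let $f_1$ be an antiderivative of $q^{-1}$; it is smooth and convex.

For $c\in E$, the unique critical point $x^*=q(c)$ satisfies $f_1''(x^*)=0$. By (18),
$$x^k-x^*=x^{k+1}-x^*+f_1'(x^{k+1})-f_1'(x^*).$$
If $x^0\ne x^*$, the iterates approach $x^*$ monotonically without reaching it, and $|x^{k+1}-x^*|/|x^k-x^*|\to1$. The convergence is not R-linear.

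**Example 4** (the KL property can fail for every $c$) Let $f_1$ be the indicator function of the Cantor set $\mathcal C$, and let $A_1=1$, $h(y)=y^2/2$ and $\beta>1$. Every $x\in\mathcal C$ is a limit of left endpoints and of right endpoints of gaps, so $\partial f_1(x)=\mathbb R$. Thus $(x,-x,-x)$ is critical for every $x\in\mathcal C$, with value $x^2/2-cx$.

Let $\bar x$ minimize this value over $\mathcal C$. There are at most two minimizers, and $\mathcal C$ has no isolated points. Hence critical points with strictly larger values accumulate at $(\bar x,-\bar x,-\bar x)$, and their values tend to the minimum. The KL property fails there. Nevertheless, by Lemma 9 and Theorem 2, every ADMM sequence converges linearly for almost every $c$.

**Example 5** (the condition $\beta>2L$ is sharp when $\rho=L$; compare [23]) Let $f_1$ be the indicator function of $\{0\}\subset\mathbb R$, and let $A_1=1$, $h(y)=-Ly^2/2$ and $\beta=2L$. Then $y^k=\lambda^{k-1}/L$ and $\lambda^k=-\lambda^{k-1}$. If $\lambda^0\ne0$, the sequence is bounded and nonconvergent for every $c$.
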